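# Separating illiquidity from risk aversion in optimal investment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prices an investor quotes for sequences of cash-flows depend both on the investor's disutility and on the market available for hedging. We ask whether the two can be recovered from the quotes when neither is known. We consider discrete-time markets with finitely many assets, convex trading costs and portfolio constraints. We assume conditions of no-arbitrage type, and smoothness and integrability of an additive, state-dependent disutility. If the filtration is conditionally atomless, the indifference prices at a single interior level of disutility determine the disutility at all future dates, up to units and a shift of endowment. This fails on every other filtration. The same prices determine the set of integrable superhedgeable claims up to translation, unless the disutility is exponential at all future dates. For filtrations with atoms, we obtain an analogous result from the full ranking of claims, assuming more smoothness, at least three date-events and no perfectly liquid swaps. On a finite probability space, two markets that give rise to the same value function differ only by a translation and an entropy term.

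**Key words:** Optimal investment, illiquidity, indifference prices, identification, convex duality

## 1 Introduction

Recovering preferences from observed behaviour is an old problem of financial economics. Green, Lau and Polemarchakis [7] and Dybvig and Polemarchakis [5] recover a utility function from asset demand, and Kübler and Polemarchakis [12] recover beliefs as well. In these works the market is frictionless and known to the observer. Cox, Hobson and Obłój [3, Section 4.1] leave the two parameters of a Black–Scholes market unknown and find that a change in the Sharpe ratio can be offset by a change of utility. More generally, opportunities hidden from the observer distort the preferences an agent displays; see Machina [13] and, for imperfect capital markets, Cubitt and Read [4].

Pennanen [15] studies optimal investment under general convex trading costs and portfolio constraints, with no numeraire. The optimum value $\varphi(c)$ is treated there as a function of a whole sequence $c$ of liabilities, and its conjugate is expressed as

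$$\varphi^*(y)=\sigma_{\mathcal C}(y)+E\sum_{t=0}^T v_t^*(y_t);$$

see also Pennanen and Perkkiö [17]. The first term depends only on the set $\mathcal C$ of claims that can be superhedged at no cost, and the second only on the disutilities $v_t$. A counterparty sees neither term. It sees indifference prices, which describe one level set of $\varphi$. A high price may mean that the investor is very risk averse or that hedging is expensive. Can the two explanations be told apart?

This paper shows that, with few exceptions, they can. The observer needs to know neither the assets, nor their number, nor their costs and constraints, and the disutility may depend on the state. Under the standing Assumption 1, and on a conditionally atomless filtration, one level set determines $v_1,\dots,v_T$ up to trivial changes. It determines the integrable part of $\mathcal C$ as well, up to translation, unless all of these disutilities are exponential (Theorem 7). For the classical problem of utility from terminal wealth there is no exception. The condition on the filtration is also necessary for the recovery of the disutilities in all models (Example 9).

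The reason is that a market with finitely many assets links the past to the future through a finite-dimensional portfolio. A dual variable can therefore be perturbed in many ways that the market does not notice, while an expected disutility notices all of them. On filtrations with atoms we use the dependence on the level instead, under additional hypotheses (Theorems 10 and 13). We are not aware of earlier results that recover both a market and a disutility without parametric restrictions on either.

## 2 Optimal investment

We use the model of [15]. Let $T\ge1$ and let $(\mathcal F_t)_{t=0}^T$ be a complete filtration on $(\Omega,\mathcal F,P)$ with $\mathcal F_0$ trivial. We write $E_t$ for conditional expectation given $\mathcal F_t$. The spaces of adapted, adapted integrable and adapted bounded real processes are $\mathcal M$, $\mathcal M^1$ and $\mathcal M^\infty$. We put $\langle c,y\rangle=E\sum_t c_ty_t$ whenever the terms are integrable.

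A *market* consists of a finite set $J$ of assets, convex $\mathcal F_t$-normal integrands $S_t$ on $\mathbb R^J$ with $S_t(0)=0$, and $\mathcal F_t$-measurable closed convex sets $D_t\ni0$. The costs $S_t$ may take the value $+\infty$ and need not be integrable. Let $\mathcal N$ and $\mathcal N^1$ be the adapted and the adapted integrable $\mathbb R^J$-valued processes. Let $\mathcal N_D$ consist of the $x\in\mathcal N$ with $x_t\in D_t$ for $t<T$ and $x_T=0$. With $x_{-1}=0$, define

$$\mathcal C=\{c\in\mathcal M\mid \exists x\in\mathcal N_D:\ S_t(\Delta x_t)+c_t\le0\ \ \forall t\}.$$

We write $\mathcal C^1=\mathcal C\cap\mathcal M^1$ and denote its support function on $\mathcal M^\infty$ by $\sigma$.

The *disutilities* $v_t$ are nondecreasing convex $\mathcal F_t$-normal integrands on $\mathbb R$ with $v_t(0)=0$, so that $v_t^*\ge0$. Put $\mathcal V(d)=E\sum_tv_t(d_t)$, which is $+\infty$ unless every $v_t(d_t)^+$ is integrable, and $\mathcal V^*(y)=E\sum_tv_t^*(y_t)$. The value function is

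$$\varphi(c)=\inf_{x\in\mathcal N_D}\mathcal V(S(\Delta x)+c)=\inf_{c'\in\mathcal C}\mathcal V(c-c'),\qquad c\in\mathcal M^1 .$$

For $y\in\mathcal M^\infty_+$ and $z\in\mathcal N^1$, let

$$\Psi_t(y,z)=\sup_{x\in\operatorname{dom}S_t}\{z_t\cdot x-y_tS_t(x)\}+\sup_{x\in D_t}x\cdot E_t\Delta z_{t+1},$$

where the last term is omitted for $t=T$. Define

$$\Psi(y,z)=E\sum_{t=0}^T\Psi_t(y,z),\qquad \psi(y)=\inf_{z\in\mathcal N^1}\Psi(y,z),$$

with $\psi=+\infty$ outside $\mathcal M^\infty_+$. These functions are nonnegative and sublinear. In an unconstrained frictionless market with prices $s$, finiteness of $\psi(y)$ means that $ys$ is a martingale.

By a *model* we always mean a market and disutilities that satisfy the following.

**Assumption 1**

(a) *The set $\{x\in\mathcal N_{D^\infty}\mid S_t^\infty(\Delta x_t)\le0\ \forall t\}$ is a linear space, where $S_t^\infty$ and $D_t^\infty$ are the recession function and the recession cone.*

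(b) *Each $v_t^*$ is finite and differentiable on $(0,\infty)$, $v_T^*$ is strictly convex there, and $Ev_t^*(\eta)<\infty$ for every constant $\eta>0$.*

(c) *There is a strictly positive $\bar y\in\mathcal M^\infty$ with $\psi(\bar y)<\infty$ and $\mathcal V^*(\lambda\bar y)<\infty$ for all $\lambda>0$.*

Part (a) is the generalized no-arbitrage condition of [15, Theorem 2]. Part (b) admits exponential, power and logarithmic utilities. It also admits the indicator $v_t=\delta_{\mathbb R_-}$ for $t<T$, which gives the problem of terminal wealth. If the $v_t$ have an integrable lower bound, (c) only asks for a strictly positive element of $\operatorname{dom}\psi$.

For integrable costs, $\sigma=\psi$ by [14, Lemma A1]. The following variant of this familiar duality covers all costs.

**Lemma 2** *The set $\mathcal C$ is closed in probability, and $\sigma$ is the lower semicontinuous hull of $\psi$ in the weak\* topology of $\mathcal M^\infty$.*

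**Proof.** We use the main theorem of [16] (Theorem 9 in the arXiv version). It says that $u\mapsto\inf_{x\in\mathcal N}Ef(x,u)$ is lower semicontinuous on $L^1$ whenever $f$ is a convex normal integrand with an integrable lower bound and $\{x\in\mathcal N\mid f^\infty(x,0)\le0\}$ is linear. Applied to an indicator function, it shows that the convex set

$$\hat{\mathcal C}=\{(c,u)\in\mathcal M^1\times\mathcal N^1\mid\exists x\in\mathcal N_D:\ S_t(\Delta x_t+u_t)+c_t\le0\ \ \forall t\}$$

is closed. This remains true under any equivalent measure. An almost surely convergent sequence converges in $L^1$ under some equivalent measure, so $\mathcal C$ is closed in probability.

By the biconjugate theorem, it remains to show that $c\in\mathcal M^1$ belongs to $\mathcal C$ if and only if $\langle c,\cdot\rangle\le\psi$. If $x$ superhedges $c$ and $\Psi(y,z)<\infty$, summation by parts gives

$$\sum_{t=0}^Ty_tc_t\le\sum_{t=0}^T\Psi_t(y,z)+\sum_{t=0}^{T-1}x_t\cdot(z_{t+1}-E_tz_{t+1}).$$

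The last sum is the terminal value of a martingale transform and has integrable negative part. It therefore has mean zero [10, Theorems 1 and 2], and $\langle c,y\rangle\le\Psi(y,z)$.

If $c\notin\mathcal C$, there are bounded adapted $y$ and $z$ such that $\langle c,y\rangle$ exceeds the support function of $\hat{\mathcal C}$ at $(y,z)$. Necessarily $y\ge0$. The set $\hat{\mathcal C}$ contains $(-S(\xi),\xi-\Delta x)$ whenever $x\in\mathcal N_D$, $\xi\in\mathcal N$ and $S(\xi)$ are bounded. By the interchange rule [21, Theorem 14.60] and truncation, the supremum over these points is $\Psi(y,z)$. Thus $\langle c,y\rangle>\psi(y)$. □

Let $W$ be the convex cone of strictly positive $y\in\mathcal M^\infty$ with $\mathcal V^*(\lambda y)<\infty$ for all $\lambda>0$. By (b) and convexity, $W+\mathcal M_+^\infty\subseteq W$. Put $I_t=(v_t^*)'$ and

$$H(y)=\mathcal V(I(y))=\langle I(y),y\rangle-\mathcal V^*(y),\qquad y\in W.$$

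The function $\lambda\mapsto\mathcal V^*(\lambda y)$ is strictly convex with derivative $\langle I(\lambda y),y\rangle$. Hence $\lambda\mapsto H(\lambda y)$ is continuous and strictly increasing. By monotone convergence, its range is the open interval with endpoints $E\sum_t\inf v_t$ and $E\sum_t\sup_{\operatorname{dom}v_t}v_t$. We call the points of this interval *levels*.

For a level $\alpha$, let $\lambda_\alpha(y)$ be the solution of $H(\lambda y)=\alpha$. The quotient below has derivative $(H(\lambda y)-\alpha)/\lambda^2$, so $\lambda_\alpha(y)$ is its unique minimizer and

$$e_\alpha(y):=\min_{\lambda>0}\frac{\alpha+\mathcal V^*(\lambda y)}{\lambda}=\langle I(\lambda_\alpha(y)y),y\rangle.\tag{1}$$

By dominated convergence, $\lambda_\alpha$ is continuous along line segments in $W$. Define

$$\mathcal A_\alpha=\{d\in\mathcal M^1\mid\mathcal V(d)<\alpha\},\qquad \mathcal B_\alpha=\operatorname{cl}\{c\in\mathcal M^1\mid\varphi(c)\le\alpha\}.$$

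The set $\mathcal B_\alpha$ is what a counterparty observes. Indeed, an investor with liabilities $\bar c$ and $\varphi(\bar c)=\alpha$ has the indifference prices

$$\pi(c)=\inf\{r\in\mathbb R\mid\varphi(\bar c+c-(r,0,\dots,0))\le\alpha\},$$

and $\mathcal B_\alpha=\bar c+\operatorname{cl}\{\pi<0\}$.

**Lemma 3** *For every level $\alpha$, we have $\mathcal B_\alpha=\operatorname{cl}\{\varphi<\alpha\}=\operatorname{cl}(\mathcal C^1+\mathcal A_\alpha)$. The support function of $\mathcal A_\alpha$ equals $e_\alpha$ on $W$.*

**Proof.** Let $d\in\mathcal M$ satisfy $\mathcal V(d)<\alpha$. Since $d_t\le v_t(d_t)+v_t^*(1)$, the positive part of $d$ is integrable. By monotone convergence, $d\vee(-m)\in\mathcal A_\alpha$ for large $m$. As $\mathcal C-\mathcal M_+\subseteq\mathcal C$, this gives $\{\varphi<\alpha\}=\mathcal C^1+\mathcal A_\alpha$.

Let $y\in W$. Fenchel's inequality bounds the support function of $\mathcal A_\alpha$ at $y$ by $e_\alpha(y)$. Truncating $d=I(\lambda y)$ for $\lambda<\lambda_\alpha(y)$ and letting $\lambda\uparrow\lambda_\alpha(y)$ gives equality. In particular, $\{\varphi<\alpha\}$ is nonempty, so by convexity it is dense in $\{\varphi\le\alpha\}$. □

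From now on we compare two models on the same filtered probability space, and we mark the objects of the second with a tilde. Their sets of assets may differ. Some ambiguity is unavoidable.

**Example 4 (Units and endowments)** Suppose that $k>0$ is a constant, $b\in\mathcal M^1$, and

$$\tilde v_t(d)=k\,[v_t(d+b_t)-v_t(b_t)]\quad\forall d\in\mathbb R\tag{2}$$

almost surely for every $t$, while

$$\tilde{\mathcal C}^1=\mathcal C^1+b.\tag{3}$$

Then $\tilde\varphi=k(\varphi-\mathcal V(b))$, and we call the two models *equivalent*. This happens, for instance, when disutility is rescaled and portfolios are measured from a fixed strategy $\bar x\in\mathcal N_D$ with cost $b=S(\Delta\bar x)$.

By conjugation, (2) means that $v_t^*(\eta)-\tilde v_t^*(k\eta)/k$ is affine on $(0,\infty)$ with slope $b_t$, or equivalently that

$$\tilde I_t(k\eta)=I_t(\eta)-b_t\quad\forall\eta>0.\tag{4}$$

By Assumption 1(b), both coefficients of this affine function are automatically integrable.

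We say that two models *have the same ranking* if, for all $c,c'\in\mathcal M^1$, the inequalities $\varphi(c)\le\varphi(c')$ and $\tilde\varphi(c)\le\tilde\varphi(c')$ are equivalent. Let

$$Y=W\cap\tilde W\cap\operatorname{dom}\sigma\cap\operatorname{dom}\tilde\sigma .$$

**Lemma 5** *If $\mathcal B_\alpha=\tilde{\mathcal B}_{\tilde\alpha}$ for levels $\alpha$ and $\tilde\alpha$, then $Y$ is nonempty, it contains $Y+\operatorname{dom}\sigma$ and $Y+\operatorname{dom}\tilde\sigma$, and*

$$\tilde\sigma-\sigma=e_\alpha-\tilde e_{\tilde\alpha}\quad\text{on }Y.\tag{5}$$

*If the models have the same ranking, there is a continuously differentiable increasing bijection $F$ between their levels such that $\mathcal B_\alpha=\tilde{\mathcal B}_{F(\alpha)}$ and*

$$F'(\alpha)=\tilde\lambda_{F(\alpha)}(y)/\lambda_\alpha(y)\quad\forall y\in Y.\tag{6}$$

**Proof.** Support functions add under addition of sets. Lemma 3 thus gives (5), as well as $W\cap\operatorname{dom}\sigma\subseteq\operatorname{dom}\tilde\sigma$ and the symmetric inclusion. Either domain can therefore be dropped from the definition of $Y$, which gives the two stated inclusions. Moreover, $Y$ contains the sum of the two processes provided by Assumption 1(c).

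For $y\in W$, the function $\alpha\mapsto e_\alpha(y)$ has the continuous positive derivative $1/\lambda_\alpha(y)$. Taking $y=\bar y$ shows that $\mathcal B_\alpha$ increases strictly with $\alpha$. Suppose the rankings agree, and let $F(\alpha)$ be the supremum of $\tilde\varphi$ over $L=\{\varphi\le\alpha\}$. Then

$$\{\tilde\varphi<F(\alpha)\}\subseteq L\subseteq\{\tilde\varphi\le F(\alpha)\}.$$

There are infinitely many indifference classes both inside and outside $L$, and the finite values of $\tilde\varphi$ lie in the closure of its interval of levels. Hence $F(\alpha)$ is a level and $\mathcal B_\alpha=\tilde{\mathcal B}_{F(\alpha)}$. Exchanging the models gives the inverse of $F$. By (5), $e_\alpha(y)-\tilde e_{F(\alpha)}(y)$ does not depend on $\alpha$, and (6) follows from the inverse function theorem. □

A support function $f$ that is finite at $\hat y$ satisfies $f(y)=\lim_{\epsilon\downarrow0}f(y+\epsilon\hat y)$ for all $y$. Taking $\hat y\in Y$, we can therefore extend identities between support functions from $Y$ to $\operatorname{dom}\sigma\cup\operatorname{dom}\tilde\sigma$. In particular, since $\mathcal C^1$ and $\tilde{\mathcal C}^1$ are closed, (3) holds as soon as $\tilde\sigma-\sigma=\langle b,\cdot\rangle$ on $Y$.

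## 3 Identification from indifference prices

A set $B\in\mathcal F_t$ of positive probability is an *$\mathcal F_{t-1}$-atom* if $\mathcal F_t$ and $\mathcal F_{t-1}$ have the same trace on $B$, up to null sets. The filtration is *conditionally atomless* if there is no such set for any $t=1,\dots,T$. This holds when every period reveals a random variable with a continuous conditional distribution.

We need the conditional Lyapunov theorem of Dynkin and Evstigneev [6]; see also He and Sun [9]. Suppose that $\mathcal F_t$ has no $\mathcal F_{t-1}$-atom, $\zeta$ is an integrable random vector and $(q_1,\dots,q_n)$ is a probability vector. Then $\Omega$ has a partition $B_1,\dots,B_n\in\mathcal F_t$ such that

$$E_{t-1}[1_{B_j}\zeta]=q_jE_{t-1}\zeta,\qquad j=1,\dots,n.\tag{7}$$

The next lemma says that (5) survives when the dual variable is multiplied, from time $t$ on, by independent noise of mean one. The noise enters the disutility terms but not the market terms.

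**Lemma 6** *Assume that $\mathcal F_t$ has no $\mathcal F_{t-1}$-atom and that $\mathcal B_\alpha=\tilde{\mathcal B}_{\tilde\alpha}$. Let $A\in\mathcal F_t$ and let $q_j,\theta_j>0$, $j=1,\dots,n$, satisfy $\sum_jq_j=\sum_jq_j\theta_j=1$. For a process $w$, let $w^j_s=\theta_jw_s$ on $A$ for $s\ge t$, and $w_s^j=w_s$ otherwise. Then, for every $y\in Y$,*

$$\sigma(y)+\min_{\lambda>0}\frac{\alpha+\sum_jq_j\mathcal V^*(\lambda y^j)}{\lambda}=\tilde\sigma(y)+\min_{\lambda>0}\frac{\tilde\alpha+\sum_jq_j\tilde{\mathcal V}^*(\lambda y^j)}{\lambda}.\tag{8}$$

**Proof.** By symmetry, it suffices to prove "$\ge$". Fix $\lambda>0$ and $\tilde c\in\tilde{\mathcal C}^1$. Let $d^{(1)},\dots,d^{(n)}\in\mathcal M^1$ coincide before time $t$ and satisfy $\tilde v_s(d_s^{(j)})\in L^1$ and $\sum_jq_j\tilde{\mathcal V}(d^{(j)})<\tilde\alpha$. We first show that, for all $w\in W$,

$$\langle\tilde c,w\rangle+\sum_jq_j\langle d^{(j)},w^j\rangle\le\psi(w)+\frac{\alpha+\sum_jq_j\mathcal V^*(\lambda w^j)}{\lambda}.\tag{9}$$

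Let $z\in\mathcal N^1$ satisfy $\Psi(w,z)<\infty$. Choose a partition as in (7) for the vector $\zeta$ that lists, for all $j$ and all $s\ge t$,

$$z_t^j,\qquad\Psi_s(w^j,z^j),\qquad(\tilde c_s+d_s^{(j)})w_s^j,\qquad\tilde v_s(d_s^{(j)}),\qquad v_s^*(\lambda w_s^j).$$

This vector is finite-dimensional because $J$ is finite. The processes

$$w'=\sum_j1_{B_j}w^j,\qquad z'=\sum_j1_{B_j}z^j,\qquad d'=\sum_j1_{B_j}d^{(j)}$$

are adapted, and $w'\in W$.

Since $\sum_jq_jz^j=z$, we have $E_{t-1}z'_t=E_{t-1}z_t$. Thus $\Psi_s(w',z')=\Psi_s(w,z)$ for $s<t$. For $s\ge t$, positive homogeneity gives

$$E\Psi_s(w',z')=\sum_jq_jE\Psi_s(w^j,z^j)=E\Psi_s(w,z).$$

By Lemma 2, $\sigma(w')\le\Psi(w,z)$. Also $\tilde{\mathcal V}(d')=\sum_jq_j\tilde{\mathcal V}(d^{(j)})<\tilde\alpha$, so $\tilde c+d'\in\tilde{\mathcal B}_{\tilde\alpha}=\mathcal B_\alpha$. Lemma 3 now yields

$$\langle\tilde c+d',w'\rangle\le\Psi(w,z)+\frac{\alpha+\mathcal V^*(\lambda w')}{\lambda}.$$

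Evaluating both sides with (7) and taking the infimum over $z$ proves (9).

Next we replace $\psi$ by $\sigma$. For $w_0\in W$, the function $w\mapsto\mathcal V^*(w+w_0)$ is continuous on $\mathcal M_+^\infty$ in the Mackey topology of the pairing with $\mathcal M^1$. To see this, write

$$v_s^*(\eta)=\sup_{d\ge0}\{d\eta-v_s(d)\}+\sup_{d\le0}\{d\eta-v_s(d)\},$$

which is valid because, by concavity, one of the two terms vanishes. The first term defines a convex integral functional that is finite on all of $L^\infty$. Such a functional is Mackey continuous [20, Theorem 22]. The second term is continuous and nonincreasing on $(0,\infty)$, so its values at $w+w_0$ are dominated by $v^*(w_0)$. Dominated convergence applies because Mackey convergence implies convergence in probability.

Let $y\in Y$. The weak\* and Mackey closures of the convex set $\operatorname{epi}\psi$ coincide. By Lemma 2, there is a net $w_i\ge0$ that converges to $y$ in the Mackey topology and has $\limsup_i\psi(w_i)\le\sigma(y)$. Apply (9) to $w_i+\epsilon\bar y$ and use $\psi(w_i+\epsilon\bar y)\le\psi(w_i)+\epsilon\psi(\bar y)$. Pass to the limit in $i$, and then let $\epsilon\downarrow0$ by dominated convergence. This gives (9) at $w=y$ with $\sigma(y)$ in place of $\psi(y)$.

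It remains to optimize. As in (1), the minimum on the right of (8) is attained at the solution $\bar\mu$ of $\sum_jq_j\tilde H(\mu y^j)=\tilde\alpha$, and it equals $\sum_jq_j\langle\tilde I(\bar\mu y^j),y^j\rangle$. For $\mu<\bar\mu$ and large $m$, the choice $d^{(j)}=\tilde I(\mu y^j)\vee(-m)$ is admissible above. Letting $\mu\uparrow\bar\mu$, and taking the supremum over $\tilde c$ and the minimum over $\lambda$, completes the proof. □

We call $v_t$ *exponential* if, almost surely, $I_t(\eta)=a_t\ln\eta+I_t(1)$ for all $\eta>0$, with an $\mathcal F_t$-measurable $a_t\ge0$. The coefficient $a_t$ is the absolute risk tolerance. The value $a_t=0$ is allowed, so $\delta_{\mathbb R_-}$ counts as exponential.

**Theorem 7** *Let the filtration be conditionally atomless, and let two models satisfy $\mathcal B_\alpha=\tilde{\mathcal B}_{\tilde\alpha}$ for one pair of levels. Then there are $k>0$ and $b\in\mathcal M^1$ such that (2) holds for $t=1,\dots,T$. They can be chosen so that also $\tilde{\mathcal C}^1=\mathcal C^1+b$ in each of the following cases:*

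(i) *at least one of $v_1,\dots,v_T$ is not exponential;*

(ii) *$v_0=\tilde v_0=\delta_{\mathbb R_-}$;*

(iii) *the models have the same ranking.*

*If (ii) holds, or if both (i) and (iii) hold, the models are equivalent.*

**Proof.** Fix $y\in Y$ and write $\lambda=\lambda_\alpha(y)$ and $\tilde\lambda=\tilde\lambda_{\tilde\alpha}(y)$. Let $t\ge1$, $A\in\mathcal F_t$ and $0<\theta_1<1<\theta_2$, and define $q$ by $q\theta_1+(1-q)\theta_2=1$. Apply Lemma 6 with $\theta_3=1$ and the weights $(\epsilon q,\ \epsilon(1-q),\ 1-\epsilon)$. The function minimized on the left of (8) is

$$\mu\mapsto\frac{\alpha+\mathcal V^*(\mu y)}{\mu}+\epsilon\,\Gamma(\mu),\qquad\Gamma(\mu)=\frac{q\mathcal V^*(\mu y^1)+(1-q)\mathcal V^*(\mu y^2)-\mathcal V^*(\mu y)}{\mu}.$$

Its minimizer $\mu_\epsilon$ solves $\sum_jq_jH(\mu y^j)=\alpha$, so $\mu_\epsilon\to\lambda$ as $\epsilon\downarrow0$. The minimum lies between $e_\alpha(y)+\epsilon\Gamma(\mu_\epsilon)$ and $e_\alpha(y)+\epsilon\Gamma(\lambda)$. The same holds in the second model. Comparing (8) with (5) to first order in $\epsilon$ gives $\Gamma(\lambda)=\tilde\Gamma(\tilde\lambda)$.

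Put

$$g_s(\eta)=\frac{v_s^*(\lambda\eta)}{\lambda}-\frac{\tilde v_s^*(\tilde\lambda\eta)}{\tilde\lambda},\qquad f_t(\theta)=E\Big[1_A\sum_{s\ge t}g_s(\theta y_s)\Big].$$

We have shown that $qf_t(\theta_1)+(1-q)f_t(\theta_2)=f_t(1)$ for all $\theta_1<1<\theta_2$. All chords of $f_t$ from the point $1$ thus have the same slope, so $f_t$ is affine. For $t<T$ the same applies to $f_{t+1}$, since $A\in\mathcal F_{t+1}$. Hence $\theta\mapsto E[1_Ag_t(\theta y_t)]$ is affine for every $A\in\mathcal F_t$. As $g_t$ is continuous and $y_t>0$, it follows that $g_t$ is almost surely affine on $(0,\infty)$. This proves (2) for $t\ge1$, with

$$k=k(y):=\tilde\lambda_{\tilde\alpha}(y)/\lambda_\alpha(y).$$

We show next that $k(y)$ is constant on $Y$ in each of the three cases. In case (iii), this is (6). Suppose that $k(y)$ is not constant. By continuity along segments, its range contains an interval, and (4) holds for each $k$ in that interval with some $b_t$. Almost surely, then, the numbers $r>0$ for which $I_t(r\eta)-I_t(\eta)$ does not depend on $\eta$ are dense near $1$. They form a closed multiplicative group, so they fill $(0,\infty)$. By Cauchy's functional equation, $v_1,\dots,v_T$ are exponential, which excludes (i). By (4), the $\tilde v_t$ are exponential with the same coefficients $a_t$. Under (ii), both $H(\mu y)$ and $\tilde H(\mu y)$ would then equal $\mu E\sum_{t\ge1}a_ty_t$ up to additive constants. This would make $k(y)$ constant, so (ii) is excluded as well.

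Now let $k(y)\equiv k$, and let $b_1,\dots,b_T$ be given by (4). For $y\in Y$ and $\mu>0$,

$$\frac{\alpha+\mathcal V^*(\mu y)}{\mu}-\frac{\tilde\alpha+\tilde{\mathcal V}^*(k\mu y)}{k\mu}=E\sum_{t=1}^Tb_ty_t+y_0\,G(\mu y_0),\tag{10}$$

where

$$G(\eta)=\frac1\eta\Big[v_0^*(\eta)-\frac{\tilde v_0^*(k\eta)}{k}+\alpha-\frac{\tilde\alpha}{k}-E\sum_{t=1}^Tv_t(b_t)\Big].$$

Both terms on the left of (10) are minimized at $\mu=\lambda_\alpha(y)$. Therefore $G'$ vanishes on the set $\{\lambda_\alpha(y)y_0\mid y\in Y\}$. This set is an interval, so $G$ has a constant value $b_0$ on it. By (5) and (10), $\tilde\sigma-\sigma=\langle b,\cdot\rangle$ on $Y$, which proves (3).

In case (ii), $G$ is a constant multiple of $1/\eta$ and has a stationary point. Thus $b_0=0$ and (2) holds for $t=0$.

Finally, let (i) and (iii) hold, so that $\tilde\alpha=F(\alpha)$. The first part of the proof applies at every level, so (4) holds for $t\ge1$ and every $k$ in the range of $F'$. As above, (i) forces $F'$ to be constant. By (6),

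$$\tilde H(k\mu y)-\tilde\alpha=k\,(H(\mu y)-\alpha)\quad\forall\mu>0 .$$

The left side of (10) is then constant in $\mu$, so $G\equiv b_0$. This gives (4) for $t=0$. □

The exception in (i) is real. With exponential disutility, a preference for cash today can look exactly like an illiquid bond.

**Example 8 (Impatience or an illiquid bond)** Let $T=1$ and $v_1(d)=\tilde v_1(d)=e^d-1$. In the first model there is no trading and $v_0(d)=e^d-1$. In the second, $\tilde v_0=\delta_{\mathbb R_-}$ and there is one unconstrained asset with

$$\tilde S_0(x)=-\ln(2-e^x)\quad(x<\ln2),\qquad\tilde S_1(x)=x,$$

and $\tilde S_0=+\infty$ elsewhere. Assumption 1 holds with $\bar y=1$, and

$$\mathcal B_0=\tilde{\mathcal B}_0=\{c\mid e^{c_0}+Ee^{c_1}\le2\}.$$

The set $\mathcal C^1$ has a greatest element and $\tilde{\mathcal C}^1$ has none, so they are not translates.

The condition on the filtration cannot be weakened.

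**Example 9 (Conditional atoms)** Let $B\in\mathcal F_t$ be an $\mathcal F_{t-1}$-atom and put $p=E_{t-1}1_B$. Consider one asset with $S_{t-1}(x)=px$, $S_t(x)=1_Bx$ and $D_{t-1}=\mathbb R$. All other costs are zero and all other constraint sets are $\{0\}$. Let $v_s(d)=a_s(e^{d/a_s}-1)$, where $a_t$ has a constant value $a$ on $B$.

Every $c_t$ agrees on $B$ with an $\mathcal F_{t-1}$-measurable $\hat c$. The part of the objective that depends on $x=x_{t-1}$ is

$$E\big[v_{t-1}(c_{t-1}+px)+pa(e^{(\hat c-x)/a}-1)\big].$$

Its minimum is $E[\bar a(e^{(c_{t-1}+p\hat c)/\bar a}-1)]$, where $\bar a=a_{t-1}+pa$. Start from $a_s\equiv1$ and change two coefficients to $\tilde a_{t-1}=1+p/2$ and $\tilde a_t=1-1_B/2$. Both choices satisfy Assumption 1 with $\bar y=1$. They give the same value function, but (4) fails at date $t$.

Thus the first assertion of Theorem 7 holds for all pairs of models *if and only if* the filtration is conditionally atomless.

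## 4 Filtrations with atoms

We now allow any filtration and assume that the whole ranking is observed. Call $a\in\mathcal M$ a *liquid swap* if $\mathbb Ra\subseteq\mathcal C$, so that both sides of it are available in any amount at no cost. The ambiguity in Example 9 comes from such a swap. In the absence of liquid swaps, only one kind of ambiguity remains.

We assume that both investors consume at the same set $\mathbb T\ni T$ of dates and have smooth disutilities there. Precisely, we require the following of each model.

**(S)** For $t\notin\mathbb T$, $v_t=\delta_{\mathbb R_-}$. For $t\in\mathbb T$, $v_t^*$ is twice continuously differentiable on $(0,\infty)$, the risk tolerance $\tau_t(\eta)=\eta I_t'(\eta)$ is strictly positive, and $\sup_{1/r\le\lambda\le r}y_t\tau_t(\lambda y_t)$ is integrable for all $y\in W$ and $r>1$.

Claims that vanish outside $\mathbb T$ are regarded as functions on the set $\bar\Omega=\mathbb T\times\Omega$ of date-events. We equip $\bar\Omega$ with the adapted sets and the product of counting measure and $P$.

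**Theorem 10** *Let two models satisfy (S) and have the same ranking. Assume that $\bar\Omega$ can be partitioned into three sets of positive measure, and that the first market has no nonzero liquid swap that vanishes outside $\mathbb T$. Then one of the following holds.*

(i) *The models are equivalent.*

(ii) *All disutilities are exponential, with $\tilde a=\rho a$ for a constant $\rho\neq1$. If the models are labelled so that $\rho<1$, then for each level $\alpha$ there is $b\in\mathcal M^1$ such that*

$$\tilde{\mathcal C}^1=\operatorname{cl}\big(\mathcal C^1+(1-\rho)\mathcal A_\alpha\big)+b .$$

**Proof.** Fix $y\in Y$ and let $U=\{u\in\mathcal M^\infty_+\mid\sigma(uy)<\infty\}$. We first claim that

$$g\in L^1(\bar\Omega),\quad\langle g,u\rangle=0\ \ \forall u\in U\quad\Longrightarrow\quad g=0.\tag{11}$$

By Lemma 2, the convex set $K=\{cy\mid c\in\mathcal C\}\cap\mathcal M^1$ is closed. If $rg\notin K$ for some real $r$, there is $u\in\mathcal M^\infty$ with

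$$\langle rg,u\rangle>\sup_K\langle\cdot,u\rangle\ge\sigma(uy)\ge0.$$

Then $u\in U$, a contradiction. Thus $g/y$ is a liquid swap, and so $g=0$.

Write $\lambda=\lambda_\alpha(y)$ and $\tilde\lambda=\tilde\lambda_{F(\alpha)}(y)$. Let $Q_\alpha$ be the probability measure on $\bar\Omega$ with density proportional to $y\tau(\lambda y)$, and let $Q_\alpha(u)$ be the mean of $u$ under it. For $u\in U$ and $s\ge0$, the process $y^s=(1+su)y$ belongs to $Y$ by Lemma 5. By (S), the implicit function theorem and (1),

$$\frac{d}{ds}\ln\lambda_\alpha(y^s)\Big|_{s=0}=-Q_\alpha(u),\qquad\frac{d}{ds}e_\alpha(y^s)\Big|_{s=0}=\langle yI(\lambda y),u\rangle.\tag{12}$$

By (5), $e_\alpha(y^s)-\tilde e_{F(\alpha)}(y^s)$ does not depend on $\alpha$. By (11) and (12), neither does

$$X(y):=I(\lambda y)-\tilde I(\tilde\lambda y).$$

By continuity, the exceptional null set may be taken independent of $\alpha$.

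Evaluating this identity at one point of $\bar\Omega$ shows that $\tilde\lambda$ is a continuously differentiable function of $\lambda$ with positive derivative. Differentiating it gives

$$\tilde\tau(\tilde\lambda y)=\rho_\alpha\,\tau(\lambda y),\qquad\rho_\alpha:=\frac{d\ln\lambda}{d\ln\tilde\lambda}>0.\tag{13}$$

In particular, the two models have the same measure $Q_\alpha$. Put $\nu_\alpha=(1-\rho_\alpha)\tau(\lambda y)$. By (12), the pointwise derivative of $X(y^s)$ at $s=0$ is $\nu_\alpha(u-Q_\alpha(u))$. Hence, for any two levels $\alpha$ and $\beta$,

$$\nu_\alpha\,(u-Q_\alpha(u))=\nu_\beta\,(u-Q_\beta(u))\qquad\forall u\in U.$$

Multiplying by $y$, integrating over an arbitrary set and using (11), we see that this holds for every bounded $u$.

Let $G_1,G_2,G_3$ be the partition in the statement. The choice $u=1_{G_i}$ gives

$$\nu_\alpha Q_\alpha(G_i)=\nu_\beta Q_\beta(G_i)\quad\text{outside }G_i .$$

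If $\nu_\beta=0$, then $\nu_\alpha=0$. Otherwise $\nu_\beta$ vanishes nowhere, and comparing the cases $i=1,2$ on $G_3$ shows that $\nu_\alpha/\nu_\beta$ is a positive constant. Then $Q_\alpha=Q_\beta$, so the constant is one. In both cases,

$$(1-\rho_\alpha)\,\tau(\lambda y)=(1/\rho_\alpha-1)\,\tilde\tau(\tilde\lambda y)\quad\text{does not depend on }\alpha.\tag{14}$$

Recall that $\lambda$ and $\tilde\lambda$ both range over $(0,\infty)$ as $\alpha$ varies.

Suppose first that the quantity (14) vanishes for some $y\in Y$. Then $\rho_\alpha\equiv1$, so $F'=\tilde\lambda/\lambda$ is a constant $k$, and (4) holds at all dates with $b=X(y)$. By (1), (5) and (6), $\tilde\sigma-\sigma=\langle b,\cdot\rangle$ on $Y$. This is (i).

Suppose now that it is nonzero for every $y\in Y$. Then, for all $w\in Y$ and $r>0$, the ratio $\tau(rw)/\tau(w)$ is almost everywhere equal to a constant $m(r,w)$. Fix $y\in Y$. By (11), some $u\in U$ is not almost everywhere constant on $\bar\Omega$. Consider the two-dimensional cone of processes $w=(s_1+s_2u)y$ with $s_1,s_2>0$. By continuity, a single null set serves for all $r$ and all such $w$. Outside it, choose points $\xi_1,\xi_2$ with $u(\xi_1)\ne u(\xi_2)$.

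The values $w(\xi_1)$ and $w(\xi_2)$ are linear coordinates on the cone, and $m(r,w)$ is a function of either one alone. It is therefore independent of $w$. Consequently it is multiplicative in $r$, and $\tau(r\eta)=r^\gamma\tau(\eta)$ for a constant $\gamma$. The same argument applies to $\tilde\tau$.

By (14), the sign of $1-\rho_\alpha$ does not depend on $\alpha$, and we may label the models so that $0<\rho_\alpha<1$. Then $(1-\rho_\alpha)\lambda^\gamma$ is a positive constant. Thus $\lambda^\gamma$ is bounded away from zero on $(0,\infty)$, which forces $\gamma=0$. It follows that $\rho_\alpha=\rho$ is constant, and by (13) both models are exponential with $\tilde a=\rho a$.

Fix $\alpha$ and put $k=F'(\alpha)$. Then $\tilde I(k\eta)=\rho I(\eta)-b$ for some $b\in\mathcal M^1$. By (1), (5) and (6),

$$\tilde\sigma=\sigma+(1-\rho)e_\alpha+\langle b,\cdot\rangle\quad\text{on }Y.$$

Lemma 3 and the remark after Lemma 5 now give (ii). □

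When $\mathbb T=\{T\}$, the hypothesis on swaps does not exclude a numeraire. The step leading to (14) is the argument that identifies a single factor from three variables in factor analysis [1]. The subsequent reduction to power functions is related to Pollak's characterization of additive utilities with linear Engel curves [18].

In case (ii), a fraction $1-\rho$ of the investor's capacity to bear risk has been moved into the market, where it acts as a dealer. That exponential investors aggregate in this way is classical; see Wilson [22] and Barrieu and El Karoui [2]. Theorem 10 is a converse. The next example shows that case (ii) occurs within the present class of markets.

**Example 11 (An exponential dealer)** Let $T=1$, and let $\Omega$ consist of finitely many, and at least two, points of positive probability, with $\mathcal F_1=2^\Omega$. Let $K$ be a closed convex set with

$$0\in K=K-\mathcal M_+\subseteq\{c\mid c_0+Ec_1\le0\}.$$

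The market with $J=\{0\}\cup\Omega$, $D_0=K$, $S_0(x)=-x^0$ and $S_1(x,\omega)=x^\omega$ has $\mathcal C=K$. It satisfies Assumption 1(a), and $\psi(1)=0$. We may thus take

$$\mathcal C=\mathcal M_-,\quad v_t(d)=e^d-1,\qquad\tilde{\mathcal C}=\{c\mid e^{2c_0}+Ee^{2c_1}\le2\},\quad\tilde v_t(d)=e^{2d}-1 .$$

The Cauchy–Schwarz inequality and its equality case give $\tilde\varphi+2=(\varphi+2)^2/2$, so the rankings agree.

When there are liquid swaps, even the market can be ambiguous for investors who are not exponential.

**Example 12 (Numeraire and entropy)** In the setting of Example 11, let

$$\mathcal C=\{c\mid c_0+\max c_1\le0\},\qquad\tilde{\mathcal C}=\{c\mid c_0+\ln Ee^{c_1}\le0\}.$$

The first market offers only a cash account. The second adds Hanson's logarithmic market maker [8]. With $\chi(\eta)=\eta\ln\eta-\eta+1$,

$$\tilde\sigma(y)=\sigma(y)+E\chi(y_1)-\chi(y_0),\qquad y\ge0.$$

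Let $w$ be any deterministic disutility with $w'(0)=1$ whose conjugate is finite, differentiable and strictly convex on $(0,\infty)$. Put

$$v_0^*=\tilde v_1^*=w^*,\qquad v_1^*=\tilde v_0^*=w^*+\chi .$$

Then $\sigma+\mathcal V^*=\tilde\sigma+\tilde{\mathcal V}^*$. The point $y=1$ is interior to the domains of $\mathcal V^*$ and $\tilde{\mathcal V}^*$, so $\varphi=\tilde\varphi$ by [19, Theorem 16.4].

On a finite probability space, entropy is the only nonlinear feature of a market that the value function can fail to reveal. The proof uses the differencing argument of the Darmois–Skitovich theorem; see [11].

**Theorem 13** *If $\Omega$ is finite and two models have $\varphi=\tilde\varphi$, there are $b\in\mathcal M$ and a liquid swap $a$ such that*

$$\tilde\sigma(y)=\sigma(y)+\langle b,y\rangle+\langle a,y\ln y\rangle\qquad\forall y\ge0 .$$

**Proof.** Here $F$ is the identity. By (1), (5) and (6), we have $H=\tilde H$ and $\tilde\sigma-\sigma=\mathcal V^*-\tilde{\mathcal V}^*$ on $Y$. Group together the coordinates $y\mapsto y_t(\omega)$ that are proportional on $Y$, and choose representatives $\ell_1,\dots,\ell_m$. There are continuously differentiable functions $g_i$ on $(0,\infty)$ such that, on $Y$,

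$$\tilde\sigma-\sigma=\sum_ig_i(\ell_i),\qquad\sum_ih_i(\ell_i)=H-\tilde H=0,$$

where $h_i(\eta)=\eta g_i'(\eta)-g_i(\eta)$.

Fix $i$. For each $j\ne i$, choose $w_j\in\operatorname{span}Y$ with $\ell_j(w_j)=0$ and $\ell_i(w_j)=1$. In the relative interior of $Y$, take successive small differences of the second identity in the directions $w_j$. This removes every term but the $i$th and shows that the differences of $h_i$ of order $m-1$ vanish locally. The continuous function $h_i$ is thus locally a polynomial. Hence $h_i(\eta)=\sum_n\gamma_{in}\eta^n$ on all of $(0,\infty)$, with a finite sum. Since $Y$ is a cone, $\sum_i\gamma_{in}\ell_i^n=0$ on $Y$ for each $n$.

Solving for $g_i$ gives

$$g_i(\eta)=\beta_i\eta+\gamma_{i1}\eta\ln\eta+\sum_{n\ne1}\frac{\gamma_{in}}{n-1}\,\eta^n$$

with constants $\beta_i$. The last terms cancel in the sum over $i$. Define $a$ and $b$ by $\langle a,\cdot\rangle=\sum_i\gamma_{i1}\ell_i$ and $\langle b,\cdot\rangle=\sum_i\beta_i\ell_i$. The stated formula then holds on $Y$. It extends to all $y\ge0$ by the limit described after Lemma 5 and the continuity of $\eta\ln\eta$. Finally, $\langle a,\cdot\rangle$ vanishes on $Y$ and hence on $\operatorname{dom}\sigma$. Since $\sigma\ge0$, this gives $\mathbb Ra\subseteq\mathcal C$. □

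## 5 Conclusions

Under Assumption 1, and when every period brings atomless information, the split of the dual objective into a market term and a preference term is determined by the investor's quotes to the extent stated in Theorem 7. For the problem of terminal wealth, the indifference prices at one level determine both the disutility and the integrable superhedgeable claims, up to units and endowment. What is recovered is the set $\mathcal C^1$ and not the pair $(S,D)$, since a change of basis in the space of portfolios leaves all quotes unchanged.

On filtrations with atoms, the ambiguities in the market found in Theorems 10 and 13 are both of entropic type. We have not classified the models that share only a ranking when atoms and liquid swaps are both present.
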